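# A Two-Thirds Law for Headway Motion Control and Robust Motion Prediction of Chained-Form Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback motion prediction certifies safety by enclosing a robot's closed-loop motion in a simple set. For a perfectly actuated unicycle, headway control yields such sets in closed form. In this paper, we determine how small a prediction ball can be, over all controllers, for chained-form vehicles such as a car with any number of on-axle trailers. The inputs are bounded and have small errors of size $\varepsilon$, the state is measured exactly every $\tau\le1$ time units, and the reference is visible a headway distance $H$ ahead. The reference is any feasible motion that starts at the robot, has a smaller input bound, and stays in a compact part of one chained-form chart. For a unicycle, the optimal radius has order $\tau\varepsilon$. For every longer chain it has order
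$$\tau\varepsilon\,\max\{1,\ \min\{\tau/H,\ \varepsilon^{-1/3}\}\}.$$
The bounds match up to constants, except for a polylogarithmic gap when $H<\tau\varepsilon^{1/3}$ and there are six or more states. Without headway, the optimal exponent of $\varepsilon$ is therefore exactly $2/3$, whatever the number of trailers.

## I. Introduction

A wheeled robot can move safely near obstacles only if it knows how far it may stray from its intended motion. İşleyen, van de Wouw and Arslan [1] answer this question for a kinematic unicycle. They steer a headway point in front of the robot, enclose the resulting motion in a disk or a triangle, and use these sets to govern a local goal that moves ahead along a path. Their analysis assumes exact actuation and continuous state feedback. Real robots have neither, and many have steered wheels or pull trailers.

In this paper, we ask how tight a feedback motion prediction can be for such robots, and how far ahead they must look to achieve it. Here the *headway distance* is the distance over which the reference is visible. It plays the role of the distance from the robot to its local goal in [1]. We find that the unicycle is exceptional. A car without headway cannot keep its tracking error proportional to its actuation error. Adding trailers, however, does not change the exponent again.

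### A. Motivation and Relevant Literature

Headway points [1]–[3] allow a unicycle to follow a reference that stops and reverses. Their classical extension to longer vehicles is the transverse function approach of Morin and Samson [4], which generates missing directions of motion by small loops. In a chain with $m+2$ states, loops of size $h$ move the last coordinate at a speed of order $h^m$, in line with Jean's complexity estimates [5]. Balancing this speed against an arbitrary perturbation of size $\varepsilon$ suggests an error of order $\varepsilon^{1/m}$, which deteriorates with every trailer. We show that input errors can be rejected much better.

Asymptotic tracking controllers such as [6] require the reference to keep moving in a suitable sense. Lizárraga [7] showed that a broad class of continuous feedback laws cannot asymptotically stabilize all feasible references. That obstruction does not quantify the error that controllers with memory must incur. Robust tracking bounds can be computed numerically for a given model [8], [9]. To our knowledge, their optimal dependence on disturbance size, sampling period and look-ahead has not been determined for cars or trailers.

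Our proofs borrow three ideas. The lower bound accumulates second-order gains from hidden moves, as in Rote's pursuit game with imprecise target location [10]; see also [11]. The controllers run open-loop maneuvers between samples, as in iterative state steering [12]. The look-ahead design uses convex duality for disturbance responses, as in $\ell^1$-optimal control [13].

### B. Contributions and Organization of the Paper

In Section II, we state the headway law (Theorem 1) and express the tracking error as a linear functional on polynomials. In Section III, we construct two controllers. The first needs no headway. It records where errors occurred and cancels them when the reference returns nearby. The second uses headway to schedule these cancellations in advance. In Section IV, we prove the lower bound for all controllers. In Section V, we apply the results to safe tractor-trailer motion, and we conclude in Section VI. Proofs of the lemmas are in the Appendix.

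## II. Robust Feedback Motion Prediction

In this section, we describe the vehicle and the information available to its controller, and then state the main result.

### A. Kinematic Vehicle Model

We write the chained form in its equivalent power form [14]. The state is $q=(x,y,z_1,\dots,z_m)\in\mathbb R^{m+2}$, with planar part $p=(x,y)$, and
$$\dot p=A(q)\,w,\qquad \dot z_j=x^j\,\dot y\quad(j=1,\dots,m).\tag{1}$$
Here $w\in\mathbb R^2$ is the physical input. The matrix $A(q)$ is bounded and Lipschitz, with a bounded inverse. The coordinate $x$ is a longitudinal position and $y$ is a steering variable. A unicycle has $m=1$, a car has $m=2$, and each trailer adds one (Section V).

Fix $U>1$ and a compact set $\mathcal W\subset\mathbb R^{m+2}$ with nonempty interior. A *reference* is any solution $q^*:[0,\infty)\to\mathcal W$ of (1) with a measurable input of norm at most one. The robot starts at $q(0)=q^*(0)$ and obeys (1) with
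$$w=u+d,\qquad |u|\le U,\qquad |d|\le\varepsilon,$$
where $u$ is the command and $d$ is an unknown measurable disturbance. The robot state is measured exactly at the times $t_k=k\tau$.

### B. Headway Distance and Prediction Radius

For $H\ge0$, let
$$T_H(s)=\inf\{s'\ge s:\ |x^*(s')-x^*(s)|\ge H\}.$$
A *controller with headway $H$* is any rule for which $u$ on $[0,t]$ is determined by the samples $q(t_k)$ with $t_k\le t$ and by the reference up to time $\sup_{s\le t}T_H(s)$. It may be discontinuous and have unlimited memory. For $H=0$, it knows only the past and present of the reference.

The *optimal prediction radius* is
$$\rho^*=\inf_{\text{controllers}}\ \sup_{q^*,\,d,\,t\ge0}|q(t)-q^*(t)|.$$
It is nonincreasing in $H$. Throughout, $c$ and $C$ denote positive constants that depend only on $m,A,\mathcal W,U$, and $\asymp$ denotes equality up to such constants.

**Theorem 1** *(Headway Law)* There are $c,C,\varepsilon_0>0$ such that the following holds for all $\varepsilon\in(0,\varepsilon_0]$, $\tau\in(0,1]$ and $H\ge0$. If $m=1$, then $\rho^*\asymp\tau\varepsilon$. If $m\ge2$, then
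$$cR\le\rho^*\le C\Lambda R,\qquad
R=\begin{cases}\tau\varepsilon^{2/3}, & H\le\tau\varepsilon^{1/3},\\ \tau^2\varepsilon/H, & \tau\varepsilon^{1/3}\le H\le\tau,\\ \tau\varepsilon, & H\ge\tau.\end{cases}$$
Here $\Lambda=1$ if $m\le3$ or $H\ge\tau\varepsilon^{1/3}$. Otherwise $\Lambda=(\ln(1/\varepsilon))^{3m\ln(2m)}$.

The theorem follows from Propositions 1–3. From now on, $\varepsilon$ is sufficiently small and $\tau\le1$.

### C. Geometric Properties of the Tracking Error

Let $\mathcal P$ be the space of real polynomials $\psi(X)$ of degree less than $m$. For a compact interval $I$, write $\|\psi\|_I=\max_I|\psi|$, and use the same symbol for the dual norm on $\mathcal P^*$. An unmarked norm refers to a fixed interval containing all points within distance 3 of the $x$-values of $\mathcal W$. We use two standard facts.

- **(P1)** If $I'\subset I$ and $|I|/|I'|$ is bounded, then $\|\psi\|_I\le C|I'|^{-1}\int_{I'}|\psi|$, by rescaling and equivalence of norms. Markov's inequality gives $\|\psi'\|_I\le2m^2|I|^{-1}\|\psi\|_I$.
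- **(P2)** If $|\mu(\psi)|\le\theta\sum_i\|\psi\|_{I_i}$ for all $\psi$, where the sum is finite, then $\mu=\sum_i\mu_i$ with $\|\mu_i\|_{I_i}\le\theta$. This follows from the Hahn–Banach theorem.

For $\psi\in\mathcal P$ with primitive $P(X)=\sum_{j=1}^m c_jX^j$, define the *offset* $E\in\mathcal P^*$ of $q$ from $q^*$ by
$$E(\psi)=\sum_{j=1}^m c_j(z_j-z_j^*)-(y-y^*)P(x^*).$$

**Lemma 1** *(Offset Dynamics)* For any two solutions of (1),
$$\dot E(\psi)=\dot y\int_{x^*}^{x}\psi(X)\,dX-(y-y^*)\,\psi(x^*)\,\dot x^*.\tag{2}$$
For $q^*\in\mathcal W$, one has $|q-q^*|\asymp|p-p^*|+\|E\|$.

*Proof.* See Appendix A. ∎

By (2), both disturbances and corrections act on the offset through the values of $\psi$ near the current position $x^*$. An error is therefore cheap to cancel only near the place where it arose.

To make this precise, divide each sampling period into $M$ *slots* of duration $h=\tau/M$. The *site* $\xi_i$ of slot $i$ is a point of $h\mathbb Z$ nearest to $x^*(ih)$. Write $\|\cdot\|_\xi$ for $\|\cdot\|_{[\xi-h,\xi+h]}$, and put $E_k=E(t_k)$.

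**Lemma 2** *(Loop-and-Replay Control)* There are constants $c_0,C_0>0$ with the following property. Let $h\ge\varepsilon\tau$, and put
$$a=C_0\varepsilon\tau h,\qquad b=c_0h^2.$$
At the start of each slot $i$, let the controller choose any $\mu_i\in\mathcal P^*$ with $\|\mu_i\|_{\xi_i}\le b$. Without using headway, it can then generate a command such that
$$E_{k+1}=E_k+\sum_{i\text{ in period }k}(\kappa_i-\mu_i),\qquad\|\kappa_i\|_{\xi_i}\le a,\tag{3}$$
where the $\kappa_i$ are known to the controller at time $t_{k+1}$. During period $k$,
$$|q-q^*|\le C(h+\|E_k\|),$$
and $|u|\le U$ provided that $h+\|E_k\|\le c$.

*Proof.* See Appendix B. ∎

We call $\kappa_i$ a *kick* and $\mu_i$ a *payment*. It remains to choose payments that keep $E_k$ small, starting from $E_0=0$.

## III. Motion Control with and without Headway

In this section, we give two payment rules and bound the resulting prediction radii.

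### A. Control without Headway

The simplest rule stores each kick until its site is visited again, but then too many sites can hold unpaid kicks. A kick can also be paid at a nearby site. This leaves a remainder that depends only on $\psi'$, which we distribute over previously visited sites by a quadrature formula.

A *hierarchy of depth $D$* is a nested sequence of partitions of $h\mathbb Z$ into blocks of consecutive sites, called *nodes*. Level $0$ is the coarsest, and level $D$ consists of single sites. Given some marked sites and an integer $r\ge1$, call a node *ready* if it is a marked single site or if at least $r$ of its children contain marked sites.

**Lemma 3** *(Hierarchical Quadrature)* Let $m\ge2$ and $N=2^\nu$, with an integer $\nu>m$. There are a hierarchy and an integer $r$ with these properties.

1. Each level-0 node has between $2^{-m}N$ and $N$ sites.
2. One has $r^D=1$ if $m\le3$, and $r^D\le2m\,\nu^{3m\ln(2m)}$ otherwise.
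3. Every ready node contains a nonempty set $S$ of at most $m$ marked sites such that, for each site $\xi$ of the node and each $s\in S$,
$$\psi(s)-\psi(\xi)=w_s\psi'(\xi)+\sum_{s'\in S}w_{ss'}\psi'(s')\quad\text{for all }\psi\in\mathcal P,\tag{4}$$
with weights of absolute value at most $Nh$.

*Proof.* See Appendix C. ∎

Take $M=\lfloor\varepsilon^{-2/3}\rfloor$, and let $N$ be the largest power of two with $6m^3Na\le b$. Then
$$h\asymp\tau\varepsilon^{2/3},\qquad N\asymp\varepsilon^{-1/3}.$$

The controller keeps two kinds of records.

- Each slot issues a *ticket* at its site. The ticket is *pending* until the period ends. It then becomes *due* and carries the kick of its slot. A site is marked if it has a due ticket.
- Each site $\xi$ has an *account* $B_\xi\in\mathcal P^*$ with $B_\xi(1)=0$. Initially, all accounts are zero.

In a slot with site $\xi$, the controller performs three steps.

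**Step 1 (Retire).** If no ready node contains $\xi$, put $\pi=0$. Otherwise, take the smallest such node and its set $S$ from Lemma 3. Remove one due ticket at each $s\in S$, and denote its kick by $\kappa^s$. Define
$$\pi(\psi)=\sum_{s\in S}\kappa^s(1)\big(\psi(\xi)+w_s\psi'(\xi)\big),$$
$$\beta_{s'}(\psi)=\kappa^{s'}\big(\psi-\psi(s')\big)+\psi'(s')\sum_{s\in S}\kappa^s(1)\,w_{ss'},$$
and add $\beta_{s'}$ to $B_{s'}$ for each $s'\in S$.

**Step 2 (Pay).** Take the largest $\theta\in[0,1]$ with $\theta\|B_\xi\|_\xi\le b/2$. Pay $\mu=\pi+\theta B_\xi$, and replace $B_\xi$ by $(1-\theta)B_\xi$.

**Step 3 (Issue).** Issue a pending ticket at $\xi$.

**Proposition 1** *(Prediction Radius without Headway)* For every $H\ge0$, one has $\rho^*\le C\tau\varepsilon$ if $m=1$. If $m\ge2$, then $\rho^*\le Cr^D\tau\varepsilon^{2/3}$, where $r^D=1$ for $m\le3$ and $r^D\le C(\ln(1/\varepsilon))^{3m\ln(2m)}$ for $m\ge4$.

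*Proof.* If $m=1$, all the norms $\|\cdot\|_\xi$ coincide. Choose $h\asymp\varepsilon\tau$ with $h\ge\varepsilon\tau$ and $a\le b$, and pay $\mu_{i+M}=\kappa_i$. Then $\|E_k\|\le Ma\le C\varepsilon\tau^2$, and Lemma 2 applies.

For $m\ge2$, use the rule above. We have $\beta_s(1)=0$, and (4) gives
$$\sum_{s\in S}\kappa^s=\pi+\sum_{s\in S}\beta_s.$$
Since $|\kappa^s(1)|\le a$, Markov's inequality bounds both $\|\pi\|_\xi$ and $\|\beta_s\|_s$ by $3m^3Na\le b/2$. The payments are therefore admissible. By (3), at each sampling time,
$$E_k=\sum_{\text{remaining tickets}}\kappa_i+\sum_\xi B_\xi.\tag{5}$$

*Tickets.* We claim that a level-$j$ node $I$ never holds more than $r^{D-j}M$ tickets. Its count can increase in a slot only if $\xi\in I$ and no ticket in $I$ is retired. In that case $I$ is not ready, since otherwise the smallest ready node containing $\xi$ would lie in $I$.

At most $M$ tickets are pending, including the new one. If $j=D$, there are no due tickets in $I$, which proves the claim. If $j<D$, the due tickets lie in at most $r-1$ children. Downward induction on $j$ bounds the count by
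$$(r-1)r^{D-j-1}M+M\le r^{D-j}M.$$

The reference visits at most $C/(Nh)$ level-0 nodes. Hence the first sum in (5) has norm at most
$$\frac{Cr^DMa}{Nh}\le Cr^D\tau\varepsilon^{2/3}.$$

*Accounts.* Let $n_\xi\le M$ be the number of tickets at $\xi$. The inequality
$$\|B_\xi\|_\xi+\tfrac b2n_\xi\le\tfrac b2M$$
is invariant. Indeed, Step 1 adds at most $b/2$ to the norm of an account when it removes a ticket there. Steps 2 and 3 add one ticket and either reduce the norm by $b/2$ or empty the account.

Since $B_\xi(1)=0$,
$$|B_\xi(\psi)|=|B_\xi(\psi-\psi(\xi))|\le CbMh\,\|\psi\|.$$
At most $C/h$ sites are visited, so the second sum in (5) has norm at most $CbM\le Ch$. Lemma 2 now gives the error bound and, for small $\varepsilon$, the input bound. ∎

### B. Control with Headway

If the upcoming sites are known, payments can be scheduled before the kicks occur. The next lemma makes no excitation assumption on the sites.

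**Lemma 4** *(Scheduled Cancellation)* There is a constant $K=K(m)\ge1$ with the following property. Let $|\cdot|_1,|\cdot|_2,\dots$ be a finite or infinite sequence of norms on $\mathcal P$, known in advance and all bounded above by $\|\cdot\|_I$. At stage $l$, a controller chooses $\mu_l\in\mathcal P^*$, and then an adversary reveals $\kappa_l\in\mathcal P^*$ with $|\kappa_l(\psi)|\le|\psi|_l$ for all $\psi$. The controller can ensure, for all $l$ and $\psi$, that
$$|\mu_l(\psi)|\le K|\psi|_l,\qquad\Big\|\sum_{l'\le l}(\kappa_{l'}-\mu_{l'})\Big\|_I\le K.$$

*Proof.* See Appendix D. ∎

**Proposition 2** *(Prediction Radius with Headway)* If $H\ge\tau\varepsilon^{1/3}$, then $\rho^*\le C\tau\varepsilon\max\{1,\tau/H\}$.

*Proof.* By monotonicity, assume $H\le\tau$. Take $M=\lfloor H/(C_1\varepsilon\tau)\rfloor$ with a large constant $C_1$. For small $\varepsilon$,
$$C_1\varepsilon\tau^2/H\le h\le2C_1\varepsilon\tau^2/H,\qquad h/H\le2C_1\varepsilon^{1/3}.$$

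Divide the slots into consecutive *legs*. The *station* $\chi$ of a leg is a point of $(H/4)\mathbb Z$ nearest to its first site. The leg continues while $|\xi_i-\chi|\le H/4$, and it may be infinite. Up to the end of the leg, $x^*$ stays within $3H/8+Ch<H$ of its value at the start. The whole leg is therefore known when it starts. Put $I_\chi=[\chi-H/2,\chi+H/2]$.

*Kicks within a leg.* Let the leg have $n\le\infty$ slots, and put $M'=\min\{n,M\}$. Its *stages* are its nonempty intersections with sampling periods. Define
$$|\psi|_l=\frac1{M'}\sum_{i\text{ in stage }l}\|\psi\|_{\xi_i}\le\|\psi\|_{I_\chi}.$$
The total kick of stage $l$ is bounded by $M'a|\psi|_l$ and is known before the next stage of the leg. Apply Lemma 4, scaled by $M'a$.

By (P2), each stage payment splits into slot payments of norm at most $Ka$, which is at most $b/2$ for large $C_1$. Define the *balance* of the leg as its kicks minus these payments. After each stage, the balance has $I_\chi$-norm at most $KM'a$.

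*Balances of earlier legs.* When a leg ends, book its balance to an account at its station, at the end of that sampling period. When a finite leg starts, it takes over the entire account of its station.

No account exceeds $3KMa$ in $I_\chi$-norm. To see this, consider a takeover in period $k$. Until the next takeover at that station, the only bookings come from the new leg and from earlier legs that ended in period $k$. The new leg contributes at most $KMa$. At most one of the earlier legs began before period $k$, and it contributes at most $KMa$. The others have at most $M$ slots in total.

Consecutive sites differ by at most $Ch$. The sites of a finite leg thus come within $Ch$ of every point of a subinterval of $I_\chi$ of length $H/8$. By (P1),
$$\|\psi\|_{I_\chi}\le\frac{Ch}{H}\sum_{\text{distinct sites }\xi\text{ of the leg}}\|\psi\|_\xi.$$
By (P2), the account taken over can be paid at the first visits to these sites, in payments of norm at most
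$$ChMa/H\le Ch\varepsilon\tau^2/H\le b/2,$$
again for large $C_1$. There are at most $CH/h$ such payments, so the unpaid part always has norm at most $CMa$.

At a sampling time, $E_k$ is the sum of at most $C/H$ station accounts, the balance of the current leg, and that leg's unpaid part. Therefore
$$\|E_k\|\le CMa/H\le C\varepsilon\tau^2/H,$$
and Lemma 2 completes the proof. ∎

## IV. Limits of Feedback Motion Prediction

In this section, we show that no controller does better. The reference steers in place while the disturbance hides a small offset. The reference then drives in the direction that turns this offset into an error in the next coordinate of the chain.

**Proposition 3** *(Smallest Prediction Radius)* For all $m\ge1$ and $H\ge0$, one has $\rho^*\ge c\tau\varepsilon$. For $m\ge2$, one has $\rho^*\ge cR$.

*Proof.* We first describe the disturbances used.

*Hidden displacements.* Fix a smooth function $g$ with $g(0)=0$, and write $s=(t-t_k)/\tau$. Given a command on an initial part of period $k$, let $q_0$ be the undisturbed motion from $q(t_k)$. Let $q_\pm$ be the solutions of (1) from the same state with planar parts
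$$p_\pm=p_0\pm(c_2\varepsilon\tau g(s),\,0).\tag{6}$$
As long as $x(t_k)$ is bounded, $|q_\pm-q_0|\le Cc_2\varepsilon\tau$. These motions are produced by the disturbances $d_\pm=A(q_\pm)^{-1}\dot p_\pm-u$, which satisfy $|d_\pm|\le Cc_2\varepsilon\le\varepsilon$ for a small constant $c_2$.

Taking $g(s)=s$ in the first period, with the reference at rest, proves $\rho^*\ge c\tau\varepsilon$.

Now let $m\ge2$. By this bound and monotonicity, it suffices to treat $\tau\varepsilon^{1/3}\le H\le c_1\tau$ for a small constant $c_1$. Suppose that a controller guarantees the radius
$$\rho=c_*\varepsilon\tau^2/H,\qquad c_*\le1.$$
Then $\rho\le\tau\varepsilon^{2/3}$ and $\rho\tau\le H^2$. The constants below do not depend on $c_*$.

*The reference.* Choose $V>0$ such that $|\dot p^*|\le V$ implies an input of norm at most one. Start at an interior point of $\mathcal W$ with planar part $(x^0,y^0)$. In each period, the reference does the following.

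1. For $0\le s\le1/2$, it keeps $x^*$ fixed and steers with $y^*=y^0+V_1\tau\sin4\pi s$.
2. With $y^*=y^0$, it moves $x^*$ forward by $2H$ and back, at speed $V$.
3. It moves $x^*$ by $\pm H$ at speed $V$, and then rests.

The disturbance is (6) during part 1, with the same sign and with $g(s)=1-\cos4\pi s$. It is zero for the rest of the period.

We will choose the sign pointing toward $x^0$ whenever $|x^*(t_k)-x^0|\ge L$. Take $L\le1$ and $V_1\le V/(4\pi)$ small, and put $c_1=\min\{L,V/10\}$. The three parts then fit in one period. Each $z_j^*$ returns to its initial value after part 1, so the reference stays in $\mathcal W$.

Part 2 covers an interval of length $2H$. Hence, until part 1 ends, the controller cannot see beyond the turning point of part 2. This has two consequences. The command during part 1 does not depend on the current sign, and the motion during the whole period does not depend on later signs. We may therefore choose the signs one at a time by comparing their outcomes. Each choice extends to an admissible scenario, in which the error is at most $\rho$.

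*The gain in one period.* Put $e=E(1)$ and $F=E(X-x^*)$. Lemma 1 gives $|e|,|F|\le C\rho$ and
$$\dot e=(x-x^*)\dot y-(y-y^*)\dot x^*,\qquad\dot F=\tfrac12(x-x^*)^2\dot y-e\,\dot x^*.\tag{7}$$
Let $e_\pm$ be the values of $e$ at the end of part 1. During that part, the two scenarios have the same $y=y^*+O(\rho)$. Integration by parts yields
$$e_--e_+=2c_2\varepsilon\tau\int_0^{1/2}g'(s)\,y\,ds=2c_2\varepsilon\tau\big(\pi V_1\tau+O(\rho)\big)\ge2c_3\varepsilon\tau^2$$
for a constant $c_3>0$.

The driving in parts 2 and 3 lasts $5H/V$, and $|\dot e|\le C\rho$. By (7) and $\rho\tau\le H^2$, the change of $F$ over the period is
$$\Delta F_\pm=\mp He_\pm+O(\rho H^2).\tag{8}$$

Consider the potential
$$\Psi=F-\Gamma\rho\,(x^*-x^0)^2.$$
If $|x^*(t_k)-x^0|\ge L$, the inward sign gives
$$\Delta\Psi\ge(\Gamma L-C)\rho H\ge\rho H^2$$
for a sufficiently large constant $\Gamma$.

Otherwise, the change of $(x^*-x^0)^2$ averages to $H^2$ over the two signs. By (8), one of the signs gives
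$$\Delta\Psi\ge c_3\varepsilon\tau^2H-(C+\Gamma)\rho H^2=\Big(\frac{c_3}{c_*}-C-\Gamma\Big)\rho H^2.$$
This is at least $\rho H^2$ if $c_*$ is small.

Thus $\Psi$ grows by at least $\rho H^2$ in every period, although $|\Psi|\le C\rho$. This contradiction proves the proposition. ∎

## V. Application: Safe Tractor-Trailer Motion

In this section, we transfer Theorem 1 to a kinematic car with $k\ge0$ on-axle trailers, whose inputs are driving speed and steering rate.

Let $\mathcal Q$ be the set of configurations in which the steering angle, all hitch angles, and the heading of the last body lie in $(-\pi/2,\pi/2)$. Sørdalen's conversion [15] gives a diffeomorphism of $\mathcal Q$ onto $\mathbb R^{m+2}$, with $m=k+2$. In these coordinates,
$$\dot y_j=y_{j-1}\dot x\quad(j=1,\dots,m),$$
and $(\dot x,\dot y_0)$ is a smooth invertible matrix times the physical input. The coordinate $x$ is the abscissa of the last axle. The substitution
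$$y=y_0,\qquad z_j=\sum_{l=0}^j(-1)^l\frac{j!}{(j-l)!}\,x^{j-l}y_l$$
turns this system into (1), as termwise differentiation shows.

**Corollary 1** *(Safety Margin for a Car with Trailers)* Let the references lie in a compact subset of $\mathcal Q$ with nonempty interior. Then Theorem 1 holds with $m=k+2$ and with the error measured in the original position and angle coordinates. In particular, there is a controller that avoids collisions for all time along every such reference whose clearance in configuration space exceeds $C\Lambda R$. No controller admits a prediction ball of radius below $cR$ around all references.

*Proof.* The coordinate change is bi-Lipschitz near the compact set. Compose $A$ with the projection onto a large ball to obtain the global bounds assumed in (1). This does not affect motions whose tracking error is small, so Theorem 1 applies. ∎

The corollary tells a reference generator, such as a planner or a governor, how far ahead to commit. A commitment shorter than $\tau\varepsilon^{1/3}$ cannot improve the exponent. A commitment of the order of the distance covered in one sampling period is necessary and sufficient for a margin of order $\tau\varepsilon$ as $\varepsilon\to0$.

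## VI. Conclusions

In this paper, we determine the optimal robust prediction radius of chained-form vehicles in terms of input error, sampling period and headway distance. Without headway, its exponent is $1$ for a unicycle and $2/3$ for a car with any number of on-axle trailers. Sufficient headway restores a linear bound, even for references that stop and reverse.

Three questions remain open. We do not know whether a logarithmic factor is needed for short headway when $m\ge4$. Our upper bounds use exact state samples, although the lower bound also applies to noisy ones. Finally, the controllers work in a compact part of one chart, and we have not treated references that turn the last trailer through arbitrary headings.

## References

[1] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Adaptive headway motion control and motion prediction for safe unicycle motion design," arXiv:2304.02760, 2023.

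[2] A. İşleyen et al., "Adaptive dual-headway unicycle pose control and motion prediction for optimal sampling-based feedback motion planning," arXiv:2412.10350, 2024.

[3] R. Olfati-Saber, "Near-identity diffeomorphisms and exponential ε-tracking and ε-stabilization of first-order nonholonomic SE(2) vehicles," *American Control Conference*, 2002.

[4] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: the transverse function approach," *IEEE Trans. Automatic Control*, vol. 48, 2003.

[5] F. Jean, "Complexity of nonholonomic motion planning," *Int. J. Control*, vol. 74, pp. 776–782, 2001.

[6] Z.-P. Jiang and H. Nijmeijer, "A recursive technique for tracking control of nonholonomic systems in chained form," *IEEE Trans. Automatic Control*, vol. 44, 1999.

[7] D. A. Lizárraga, "Obstructions to the existence of universal stabilizers for smooth control systems," *Math. Control Signals Systems*, vol. 16, 2004.

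[8] S. L. Herbert et al., "FaSTrack: a modular framework for fast and guaranteed safe motion planning," *IEEE Conf. Decision and Control*, 2017.

[9] A. Majumdar and R. Tedrake, "Funnel libraries for real-time robust feedback motion planning," *Int. J. Robotics Research*, vol. 36, 2017.

[10] G. Rote, "Pursuit-evasion with imprecise target location," *ACM-SIAM Symp. Discrete Algorithms*, 2003.

[11] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573, 2013.

[12] P. Lucibello and G. Oriolo, "Robust stabilization via iterative state steering with an application to chained-form systems," *Automatica*, vol. 37, 2001.

[13] M. A. Dahleh and J. B. Pearson, "ℓ¹-optimal feedback controllers for MIMO discrete-time systems," *IEEE Trans. Automatic Control*, vol. 32, 1987.

[14] A. R. Teel, R. M. Murray, and G. C. Walsh, "Non-holonomic control systems: from steering to stabilization with sinusoids," *Int. J. Control*, vol. 62, 1995.

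[15] O. J. Sørdalen, "Conversion of the kinematics of a car with n trailers into a chained form," *IEEE Int. Conf. Robotics and Automation*, 1993.

## Appendix: Proofs

### A. Proof of Lemma 1

By (1),
$$\dot E(\psi)=P(x)\dot y-P(x^*)\dot y^*-(\dot y-\dot y^*)P(x^*)-(y-y^*)\psi(x^*)\dot x^*,$$
which simplifies to (2). The norm comparison follows from
$$E(jX^{j-1})=z_j-z_j^*-(y-y^*)(x^*)^j$$
and the boundedness of $x^*$. ∎

### B. Proof of Lemma 2

Fix $\alpha\in(0,1)$ with $(1-\alpha)^{-1}<U$, and a small $\zeta\in(0,1)$. We construct a nominal planar path $\bar p$ that equals $p^*$ at all slot boundaries.

*Loop.* In slot $i$, put $(x_i,y_i)=p^*(ih)$. By Riesz representation, there is a unique function $f(s)=s(\zeta h-s)\phi(s)$ with $\phi\in\mathcal P$ such that
$$\int_0^{\zeta h}f(s)\psi(x_i+s)\,ds=\mu_i(\psi)\quad\text{for all }\psi\in\mathcal P.$$
Rescaling and (P1) give $|f'|\le C_\zeta h^{-2}\|\mu_i\|_{\xi_i}$, which is at most one if $c_0$ is small.

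During the first $\alpha h$ time units of the slot, let $\bar p$ follow $(x_i+s,\,y_i+f(s))$ from $s=0$ to $s=\zeta h$ and return along $y=y_i$, with constant $|\dot{\bar x}|$. Its speed is at most $3\zeta/\alpha$. Choose $\zeta$ so that this speed requires an input of norm at most one. Integration by parts gives
$$\oint P(\bar x)\,d\bar y=-\mu_i(\psi).\tag{9}$$

*Replay.* For the rest of the slot, let $\bar p(t)=p^*(\sigma(t))$, where $\sigma$ increases affinely from $ih$ to $(i+1)h$. Then $\dot\sigma=(1-\alpha)^{-1}$ and $\sigma(t)\le t$, so no headway is used.

*Command.* Put $\delta=p-\bar p$. In period $k$, let
$$v=\dot{\bar p}-\delta(t_k)/\tau.$$
Let $\hat q$ be the solution of (1) from $q(t_k)$ with planar velocity $v$, and command $u=A(\hat q)^{-1}v$.

Suppose that $|\delta(t_k)|\le\tau$. Then $v$, $u$, $x$ and $\hat x$ are bounded by constants during the period. Grönwall's inequality gives $|q-\hat q|\le C\varepsilon\tau$, and hence $|\dot p-v|\le C\varepsilon$. Therefore $|\delta(t_{k+1})|\le C\varepsilon\tau\le\tau$. Since $\delta(0)=0$, induction shows that $|\delta(t)|\le C\varepsilon\tau$ for all $t$.

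*Kicks.* In slot $i$, let $\bar q$ be the solution of (1) from $q^*(ih)$ with planar part $\bar p$. Let $\bar E$ be the offset of $q$ from $\bar q$. At the start of the slot, $E=\bar E$. At its end, $E=\bar E-\mu_i$ by (9), because the replay changes each $z_j$ exactly as the reference does.

Both $x$ and $\bar x$ stay within $Ch$ of $\xi_i$. By (2) and (P1),
$$|\dot{\bar E}(\psi)|\le C\varepsilon\tau\|\psi\|_{\xi_i}.$$
The increment of $\bar E$ over the slot thus has $\xi_i$-norm at most $C_0\varepsilon\tau h=a$.

At time $t_{k+1}$, the controller knows the sum of these increments. It selects any functionals $\kappa_i$ with this sum and with $\|\kappa_i\|_{\xi_i}\le a$. Such a selection exists because the true increments qualify. This proves (3).

*Bounds.* At slot boundaries in period $k$,
$$\|E-E_k\|\le M(a+b)\le Ch.$$
Within a slot, both $q$ and $q^*$ move by at most $Ch$. Lemma 1 gives the stated error bound.

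During a loop, $|u|\le1+C\varepsilon$. During a replay,
$$|u|\le(1-\alpha)^{-1}\big(1+C|\hat q-q^*(\sigma)|\big)+C\varepsilon,$$
where $|\hat q-q^*(\sigma)|\le C(h+\|E_k\|)$. Both bounds are at most $U$ when $\varepsilon$ and $h+\|E_k\|$ are small. ∎

### C. Proof of Lemma 3

For a ready single site, take $S=\{\xi\}$ and zero weights.

If $m\le3$, take $D=r=1$ and level-0 nodes of $N$ sites. Let $S$ consist of any one marked site $s$ of the node. Since $\psi'$ is affine,
$$\psi(s)-\psi(\xi)=\tfrac12(s-\xi)\big(\psi'(s)+\psi'(\xi)\big),$$
which proves (4).

If $m\ge4$, take $r=2m$ and define
$$g_0=m,\qquad g_{j+1}=\min\{\nu,\ g_j+\lfloor g_j/m\rfloor\}.$$
Let $D$ be the first index with $g_D=\nu$. The level-$j$ nodes are aligned blocks of $N_j=2^{\nu-g_j}$ sites. Since $\lfloor g_j/m\rfloor\ge g_j/(2m)$, we have $D\le1+3m\ln\nu$. This proves the first two properties.

In a ready level-$j$ node with $j<D$, choose $m-1$ pairwise nonadjacent children that contain marked sites. Let $S$ contain one marked site from each. These sites are at least $N_{j+1}h$ apart, and the node spans an interval of length less than $N_jh$. On this interval, the Lagrange basis polynomials $\ell_{s'}$ of $S$ satisfy
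$$|\ell_{s'}|\le(N_j/N_{j+1})^{m-2}\le2^{g_j}.$$
Since $\deg\psi'\le m-2$, we have $\psi'=\sum_{s'\in S}\psi'(s')\ell_{s'}$. Integrating from $\xi$ to $s$ gives (4), with $w_s=0$ and $|w_{ss'}|\le N_jh\,2^{g_j}=Nh$. ∎

### D. Proof of Lemma 4

In this proof, constants depend only on $m$. We use John's theorem: every origin-symmetric convex body in $\mathbb R^m$ lies between an ellipsoid and its dilate by $\sqrt m$. We may therefore replace $\|\cdot\|_I$ by a comparable Euclidean norm $\|\cdot\|$ that still dominates every $|\cdot|_l$. Let $\mathbb B$ be its unit ball.

*A width inequality.* For a nonempty compact set $\mathcal A\subset\mathcal P$, define the Kolmogorov widths and their sum by
$$\mathrm w_j(\mathcal A)=\inf_{\dim Z=j}\ \max_{\psi\in\mathcal A}\operatorname{dist}(\psi,Z),\qquad\Phi(\mathcal A)=\sum_{j=0}^{m-1}\mathrm w_j(\mathcal A),$$
where $Z$ ranges over linear subspaces. Each width is monotone under inclusion, is 1-Lipschitz in Hausdorff distance, and is unchanged by taking the symmetric convex hull. We claim that $\mathcal A\subset\mathcal A^+$ implies
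$$\max_{\mathcal A^+}|\cdot|_l\le C\Big(\max_{\mathcal A}|\cdot|_l+\Phi(\mathcal A^+)-\Phi(\mathcal A)\Big).\tag{10}$$

Let $s$ be any number larger than the expression in parentheses. Add $s\mathbb B$ to the two symmetric convex hulls to obtain bodies $\mathcal C\subset\mathcal C^+$. Then
$$\mathrm w_j(\mathcal C^+)\le\mathrm w_j(\mathcal A)+2s\le3\,\mathrm w_j(\mathcal C).$$
The widths of an ellipsoid are its semiaxes. By John's theorem, the volume of a symmetric convex body is therefore comparable to the product of its widths. Hence $\operatorname{vol}\mathcal C^+\le C\operatorname{vol}\mathcal C$.

It follows that $\mathcal C^+\subset C\,\mathcal C$. Indeed, apply a linear map that takes John's ellipsoid of $\mathcal C$ to the unit ball. A point of $\mathcal C^+$ at distance $t$ from the origin then spans, with that ball, a cone of volume at least $ct$, so $t\le C$. Finally, $|\cdot|_l\le2s$ on $\mathcal C$, which proves (10).

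*A linear response.* First consider finitely many stages $l=1,\dots,T$. Let $|\cdot|_l^*$ be the dual norm of $|\cdot|_l$. In its unit ball, choose $m$ functionals with maximal absolute determinant. By Cramer's rule, every element of the ball is a combination of them with coefficients in $[-1,1]$.

Denote all the chosen functionals by $v_g$, and write $k(g)$ for the stage of $v_g$. Thus $\kappa_l=\sum_{k(g)=l}\theta_gv_g$ with $|\theta_g|\le1$. We seek functionals $Y_g(l)$ and $\mu_g(l)$ such that
$$Y_g(k(g))=v_g,\qquad Y_g(l)=Y_g(l-1)-\mu_g(l)\quad(l>k(g)),\tag{11}$$
and, for every $l$,
$$\sum_{k(g)\le l}\|Y_g(l)\|\le K,\qquad\sum_{k(g)<l}|\mu_g(l)|_l^*\le K.\tag{12}$$
Given these, the causal rule $\mu_l=\sum_{k(g)<l}\theta_g\mu_g(l)$ proves the lemma, because its balance after stage $l$ is $\sum_{k(g)\le l}\theta_gY_g(l)$.

The constraints (12) define a compact convex set. Assign multipliers $\psi_g(l)\in\mathcal P$ to the equations (11), and put $\psi_g(T+1)=0$. By convex separation, a solution exists if all choices of multipliers satisfy
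$$\sum_gv_g\big(\psi_g(k(g))\big)\le K\sum_l\Big(\Delta_l+\max_{\mathcal A_l}|\cdot|_l\Big),\tag{13}$$
where
$$\Delta_l=\max_{k(g)\le l}\|\psi_g(l)-\psi_g(l+1)\|,\qquad\mathcal A_l=\{0\}\cup\{\psi_g(l):k(g)<l\}.$$

Let $\mathcal A_l^+=\{0\}\cup\{\psi_g(l):k(g)\le l\}$. The left side of (13) is at most $m\sum_l\max_{\mathcal A_l^+}|\cdot|_l$. The sets $\mathcal A_l^+$ and $\mathcal A_{l+1}$ are within Hausdorff distance $\Delta_l$, and $\mathcal A_1=\mathcal A_{T+1}=\{0\}$. Therefore
$$\sum_l\big(\Phi(\mathcal A_l^+)-\Phi(\mathcal A_l)\big)=\sum_l\big(\Phi(\mathcal A_l^+)-\Phi(\mathcal A_{l+1})\big)\le m\sum_l\Delta_l.$$
Summing (10) over $l$ proves (13), with $K$ independent of $T$.

For infinitely many stages, take a diagonal subsequence of the solutions as $T\to\infty$. Each variable is bounded by (12), and each constraint involves finitely many variables. The limit therefore satisfies (11) and (12). ∎
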